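\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath,url}

\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Long-Horizon Behavior of the Variational Riccati Equation\\ for a Class of Mechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational dynamic programming leads to a Riccati equation in which the Jacobian of the dynamics is averaged under a Gaussian that depends on the solution. We ask whether this equation converges as the horizon grows. We answer in the continuous-time limit, for fully actuated mechanical systems with unit mass, an even potential with bounded Hessian, a quadratic cost on positions and a unit weight on controls. The equation converges for every such potential and every terminal cost if and only if there is no friction and the position cost is isotropic. Otherwise, some potential produces a periodic solution. In the convergent case, the equation reduces on an attracting manifold to a damped Newton equation in Bures--Wasserstein space. This yields a static variational principle for the limiting gains and a sharp curvature bound under which the terminal cost is forgotten. Under a nondegeneracy condition, it also yields convergence of the discrete recursion for small time steps. We illustrate the results by computing two critical temperatures for the pendulum.
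\end{abstract}

\section{INTRODUCTION}

In this article, we study the variational Riccati equation of Lambert, Bach and Bonnabel \cite{LBB} over long horizons. We first recall how it is obtained. Throughout, $|\cdot|$ denotes the Euclidean or Frobenius norm, and $|x|_P^2=x^\top Px$.

\subsection{Basics of Variational Dynamic Programming}
Consider a control-affine system sampled with step $\delta>0$:
$$x_{k+1}=x_k+\delta F(x_k)+\delta Bu_k+w_k,$$
where $w_k$ is a centered Gaussian noise and $F:\rb^d\to\rb^d$ is odd and $C^1$ with bounded Jacobian. Fix weights $Q\succeq0$, $R\succ0$ and a temperature $\eps>0$. Given the cost-to-go $\frac12|x|^2_{P_{k+1}}$, the method of \cite{LBB} minimizes over joint Gaussians $q(x,u)$ the quantity
\begin{align}
\tfrac12\E_q\big[&\delta|x|_Q^2+\delta|u|_R^2+|x+\delta F(x)+\delta Bu|^2_{P_{k+1}}\big]\nonumber\\
&-\eps\,{\rm Ent}(q),\label{step}
\end{align}
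where ${\rm Ent}$ is the entropy. The noise only adds a constant. The conditional $q(u|x)$ is the policy, and the marginal $q(x)=\cN(0,\eps P_k^{-1})$ defines $P_k$. The recursion starts from a terminal cost $P_K\succ0$.

For linear $F$, this is the Riccati recursion of linear quadratic (LQR) control. For nonlinear $F$, the Jacobian is averaged under $q(x)$, so the linear model seen by the recursion depends on its own solution.

\subsection{Considered Problem}
For a controllable and observable system, the classical Riccati equation converges as the horizon grows, to a limit independent of the terminal cost \cite{Kalman}. The stationary LQR controller is defined by this limit. The analysis in \cite{LBB} is over a finite horizon, and we ask: \emph{does the variational Riccati equation converge too?}

We consider the multidimensional version of the pendulum of \cite{LBB}, with state $x=(\theta,\dot\theta)\in\rb^{2n}$ and friction $\lambda\ge0$:
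\begin{equation}
\ddot\theta+\lambda\dot\theta+\nabla U(\theta)=u.\label{mech}
\end{equation}
We call the potential $U$ \emph{admissible} if it is even and $C^2$ with bounded Hessian. It need not be convex, so chains of coupled inverted pendulums are included. Unless stated otherwise, the weights are
\begin{equation}
Q=\diag(Q_\theta,0),\quad Q_\theta\succ0,\quad R=I.\label{weights}
\end{equation}

\subsection{Related Works}
\paragraph{On Riccati Equations and Their Gaussian Closures}
Classical Riccati maps are contractions \cite{Bougerol}, but that argument compares two solutions with the same coefficients, and does not apply here. Value iteration with function approximation can diverge in general \cite{TVR}. For \eqref{mech}, the equation for $\eps P^{-1}$ is also the covariance equation of a Gaussian assumed density filter whose mean is held at zero. Error bounds for such filters are proved in \cite{Karvonen}, assuming a bounded covariance and contractive error dynamics. We make neither assumption, and we study convergence of the covariance itself.

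\paragraph{On Quantum Measurement}
The Riccati equation of a frictionless linear oscillator also describes a quantum particle under continuous position measurement \cite{Doherty,Minoguchi}. It is known there that the covariance is attracted to the pure states, and we borrow this idea for the first step of our reduction. A self-consistent Gaussian closure is applied to a monitored sine-Gordon model in \cite{Delmonte}, and one-dimensional wave packets are studied for another measurement model in \cite{Zander}. We know of no global convergence theorem for such closures with a general potential.

\paragraph{On Wasserstein Dynamics}
Gaussian variational inference can be performed by a gradient flow in Bures--Wasserstein space \cite{BWVI}. Second-order Wasserstein flows are designed as accelerated methods in \cite{WangLi}, and their Hamiltonian form on covariance matrices is written out in \cite{Kerskens}. We show that such a flow is already contained in the variational Riccati equation. To deduce convergence, we adapt the argument of \cite{HJ} for damped analytic systems.

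\subsection{Main Contributions and Paper Organization}
For the class \eqref{mech}--\eqref{weights} with admissible potentials, we obtain the following.
\begin{itemize}
\item In Section \ref{sec2}, we derive the continuous-time limit of \eqref{step} and state our main result. This limit converges for all potentials and terminal costs exactly when $\lambda=0$ and $Q_\theta=\rho^2I$ for some $\rho>0$.
\item In Section \ref{sec3}, we treat that case through a damped Newton equation. The limit is unique if $\nabla^2U\succeq-\sqrt{15}\rho I$, and the constant is sharp. Under a nondegeneracy condition, convergence survives sampling and small changes of the friction and weights.
\item In Section \ref{sec4}, we find the temperature above which the limiting controller fails to stabilize a frictionless inverted pendulum. We also find the temperature above which, for a stiff damped hanging pendulum, the gain almost never has a limit.
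\end{itemize}

\section{The Variational Riccati Flow}\label{sec2}

\subsection{Continuous-Time Limit}
The update \eqref{step} is implicit, so we first check that it is well defined. The proofs of the next two statements are in Appendix A.

\begin{proposition}\label{limit}
Let $\cK$ be a compact set of positive definite matrices. For small $\delta$ and $P_{k+1}\in\cK$, problem \eqref{step} has a unique minimizer, which is centered. We have $P_k=P_{k+1}+\delta\cR_\delta(P_{k+1})$, where $\cR_\delta(P)$ is smooth in $(P,Q,R,\delta)$ up to $\delta=0$. Its value at $\delta=0$ is
\begin{align}
\cR(P)={}&Q+A^\top P+PA-PBR^{-1}B^\top P\nonumber\\
&+\eps\,\E[\nabla^2{\rm div}F],\qquad A=\E[\partial F/\partial x].\label{general}
\end{align}
Expectations are under $\cN(0,\eps P^{-1})$, and higher derivatives are understood by integration by parts. The policy has mean $(-R^{-1}B^\top P_{k+1}+O(\delta))x$. \BlackBox
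\end{proposition}

The tensor term of \cite[Prop.~2]{LBB} thus becomes the Hessian of a divergence.

\subsection{Mechanical Case}
For \eqref{mech}, the divergence is constant and the last term of \eqref{general} vanishes. Let $t$ be the time to go, so that $P(0)$ is the terminal cost, and let $G=\diag(0,I)$. The flow $\dot P=\cR(P)$ reads
\begin{align}
&\dot P=Q+A^\top P+PA-PGP,\label{flow}\\
&A=\begin{pmatrix}0&I\\-H&-\lambda I\end{pmatrix},\quad H=\E_{\cN(0,\eps(P^{-1})_{11})}[\nabla^2U].\nonumber
\end{align}
Its solutions neither blow up nor degenerate.

\begin{lemma}\label{bounds}
For admissible $U$, there are $m_1,m_2>0$ such that every solution of \eqref{flow} with $P(0)\succ0$ exists for all $t\ge0$ and satisfies $m_1I\preceq P(t)\preceq m_2I$ for $t\ge1$. \BlackBox
\end{lemma}

\subsection{The Convergence Criterion}
We can now answer our question. Sufficiency is Proposition \ref{newton} below, and necessity is proved in Appendix D.

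\begin{theorem}\label{main}
Fix $n\ge1$, $\eps>0$, $\lambda\ge0$ and $Q_\theta\succ0$. The following are equivalent:
\begin{itemize}
\item[(i)] for every admissible $U$ and every $P(0)\succ0$, the solution of \eqref{flow} converges as $t\to\infty$;
\item[(ii)] $\lambda=0$ and $Q_\theta=\rho^2I$ for some $\rho>0$.
\end{itemize}
If (ii) fails, then \eqref{flow} has a nonconstant periodic solution for some admissible $U$. \BlackBox
\end{theorem}

Note that it is the undamped system for which convergence always holds.

\section{A Hidden Newton Equation}\label{sec3}
In this section, $Q_\theta=\rho^2I$, and $\lambda=0$ unless stated otherwise.

\subsection{Reduction and Convergence}
We write the rescaled covariance in blocks, and introduce two more variables:
\begin{align*}
&\Pi=\rho^2P^{-1}=\begin{pmatrix}D&-Y\\-Y^\top&Z\end{pmatrix},\quad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\\
&N=\tfrac12(D^{-1}Y+Y^\top D^{-1}-D),\quad \Xi=\Pi J\Pi-\rho^2J.
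\end{align*}
The position marginal has covariance $\eps D/\rho^2$, and $\Xi=0$ means that $P/\rho$ is symplectic. For $D\succ0$, define
\begin{equation}
W(D)=\frac{2\rho^2}{\eps}\E_{\cN(0,\eps D/\rho^2)}[U]+\rho^2\tr D^{-1}+\frac{\tr D^3}{12}.\label{W}
\end{equation}
Since $\nabla_\Sigma\E_{\cN(0,\Sigma)}[U]=\frac12\E[\nabla^2U]$, its gradient is
\begin{equation}
\nabla W(D)=H-\rho^2D^{-2}+\tfrac14D^2.\label{gradW}
\end{equation}
The following result is proved in Appendix B.

\begin{proposition}\label{newton}
Let $U$ be admissible, $\eps>0$ and $P(0)\succ0$.

(a) The manifold $\{\Xi=0\}$ is invariant, and $\Xi(t)\to0$ exponentially. On this manifold, \eqref{flow} becomes
\begin{equation}
\dot D=DN+ND,\qquad \dot N+N^2=-\nabla W(D)-\dot D,\label{BW}
\end{equation}
and we have the energy identity
\begin{equation}
\frac{d}{dt}\big(\tr(NDN)+W(D)\big)=-|\dot D|^2.\label{energy}
\end{equation}

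(b) The stationary solutions of \eqref{flow} are the matrices
\begin{equation}
P=\begin{pmatrix}\rho^2D^{-1}+\frac14D^3&\frac12D^2\\[2pt] \frac12D^2&D\end{pmatrix},\quad\nabla W(D)=0.\label{stat}
\end{equation}

(c) Whether or not $\Xi(0)=0$, the solution $P(t)$ converges to one of them. \BlackBox
\end{proposition}

In Bures--Wasserstein geometry, $\tr(NDN)$ is the squared speed of the curve $D(t)$, and $\dot N+N^2$ represents its acceleration. Hence \eqref{BW} is Newton's law for the position covariance, with a damping force. The functional $W$ resembles a variational inference objective, with the entropy replaced by a Fisher information and a cubic confinement.

By \eqref{stat}, the limiting mean policy is
\begin{equation}
u=-\tfrac12D^2\theta-D\dot\theta.\label{policy}
\end{equation}
Its velocity gain is exactly the rescaled position covariance.

\subsection{Dependence on the Terminal Cost}
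If $W$ has several critical points, the limit depends on $P(0)$. The next result, proved in Appendix C, says how much nonconvexity this requires. The threshold depends on neither the temperature nor the dimension.

\begin{proposition}\label{unique}
Fix $n\ge1$, $\eps>0$ and $\kappa\ge0$. If $\kappa\le\sqrt{15}\rho$, then for every admissible $U$ with $\nabla^2U\succeq-\kappa I$, all solutions of \eqref{flow} have the same limit, given by the minimizer of $W$. If $\kappa>\sqrt{15}\rho$, some admissible $U$ with $\nabla^2U\succeq-\kappa I$ has at least three stationary solutions. \BlackBox
\end{proposition}

\subsection{Back to Discrete Time}
We return to the recursion \eqref{step}, and also perturb the friction and the weights. This covers some positive definite $Q$, as assumed in \cite{LBB}. The proof is in Appendix C.

\begin{proposition}\label{discrete}
Let $U$ be admissible, and assume that $\nabla^2W$ is invertible at each critical point of $W$. For each compact set $\cK$ of positive definite terminal costs, there is $\eta>0$ with the following property. If
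$$\delta,\ \lambda,\ |Q-\diag(\rho^2I,0)|,\ |R-I|\ \le\ \eta,$$
then the recursion \eqref{step} for the system \eqref{mech}, started in $\cK$, is well defined at every step and converges. \BlackBox
\end{proposition}

The assumption holds when $\nabla^2U\succeq-\kappa I$ with $\kappa<\sqrt{15}\rho$. By Sard's theorem, it also holds after adding almost any quadratic form to a given $U$, since this translates $\nabla W$. The size $\eta$ depends on $U$, which is consistent with Theorem \ref{main}.

\subsection{Discussion}
For a damped system, one extra term restores convergence.

\begin{corollary}\label{repair}
Let $Q_\theta=\rho^2I$ and $\lambda\ge0$. For every admissible $U$, every positive definite solution of $\dot P=\cR(P)+\lambda P$ converges.
\end{corollary}
\begin{proof}
The extra term replaces $A$ by $A+\frac\lambda2I$. In the coordinates $(\theta,\dot\theta+\frac\lambda2\theta)$, this matrix becomes
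$$\begin{pmatrix}0&I\\-H+\frac{\lambda^2}4I&0\end{pmatrix},$$
while $Q$, $G$ and $(P^{-1})_{11}$ are unchanged. We obtain the frictionless equation for $U-\lambda^2|\theta|^2/8$, to which Proposition \ref{newton} applies.
\end{proof}

In LQR control, the term $\lambda P$ prescribes a degree of stability $\lambda/2$ \cite{AM}.

\begin{remark}
Discounting the cost at rate $\lambda$ subtracts $\lambda P$ instead. By the same change of coordinates, the discounted frictionless equation for $U$ is the undiscounted equation with friction $\lambda$ for $U+\lambda^2|\theta|^2/8$. By Theorem \ref{main}, every positive discount rate therefore creates a periodic solution for some potential.
\end{remark}

\section{Long-Horizon Control of a Pendulum}\label{sec4}
We now take $n=1$ and $Q_\theta=\rho^2$. The averages are explicit, since $\E_{\cN(0,\sigma)}[\cos\theta]=e^{-\sigma/2}$.

\subsection{Inverted Pendulum Without Friction}
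The simulations of \cite{LBB} show gains that soften as the temperature rises. In the frictionless case, we can say exactly when they become too soft.

\begin{corollary}
Let $U=\omega^2\cos\theta$ and $\lambda=0$. The limit of \eqref{flow} does not depend on $P(0)$. If $\rho\ge\omega^2$, the feedback \eqref{policy} makes the origin of \eqref{mech} globally asymptotically stable for every $\eps$. If $\rho<\omega^2$, it does so when
$$\eps\le\frac{\sqrt2\rho^2}{\omega}\log\frac{2\omega^4}{\omega^4-\rho^2},$$
and the origin is unstable for larger $\eps$.
\end{corollary}
\begin{proof}
The function
$$W'(D)=-\omega^2e^{-\eps D/(2\rho^2)}-\rho^2/D^2+D^2/4$$
is increasing and has one root $D$. We have $D^2\ge2\omega^2$ if and only if $W'(\sqrt2\omega)\le0$, which is the stated condition. The closed loop is
$$\ddot\theta+D\dot\theta+\tfrac12D^2\theta-\omega^2\sin\theta=0.$$
If $D^2\ge2\omega^2$, its potential is coercive with $0$ as its only critical point, and LaSalle's principle applies. Otherwise the origin is a saddle.
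\end{proof}

\subsection{Hanging Pendulum With Friction}
Convergence already fails for a damped pendulum regulated around its stable equilibrium. The proof is in Appendix D.

\begin{proposition}\label{hopf}
Let $U=-\omega^2\cos\theta$, fix $\lambda,\rho>0$, and set $\eps_0=4\rho^2/(3\lambda)$.

(a) Fix $\eps>\eps_0$. For all large $\omega$ and almost every $P(0)\succ0$, neither $P(t)$ nor the gain $B^\top P(t)$ converges. Given a compact set of positive definite terminal costs, for small $\delta$ the recursion \eqref{step} also fails to converge from almost every point of that set.

(b) For all large $\omega$, the flow \eqref{flow} undergoes a Hopf bifurcation at a temperature that tends to $\eps_0$ as $\omega\to\infty$. \BlackBox
\end{proposition}

In case (a), the gain stays bounded by Lemma \ref{bounds}. It keeps oscillating with the horizon, however long that horizon is.

\section{CONCLUSION}
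For the systems \eqref{mech}--\eqref{weights}, we have determined when the variational Riccati flow converges for all admissible potentials. Without friction and with an isotropic cost, the flow reduces to a damped mechanical system on covariances, and its limits are the critical points of an explicit functional. In every other case, some potential makes it oscillate.

Our analysis assumes even potentials, full actuation and exact Gaussian expectations. Velocity weights are covered only when they are small, so we make no claim about the particular experiment of \cite{LBB}, which has friction and equal weights on angle and velocity. Extending the criterion to general velocity weights and to noncentered Gaussians remains open.

\section{Appendix A: Proof of Proposition \ref{limit} and Lemma \ref{bounds}}
In the appendices, $c$ and $C$ are positive constants that may change from line to line.

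\paragraph{Elimination of the control}
Write $P=P_{k+1}$, $q(x)=\cN(\alpha,\Sigma)$, $f(x)=x+\delta F(x)$ and $S=R+\delta B^\top PB$. The terms of \eqref{step} that involve $u$ are
$$\delta\,\E\big[\tfrac12u^\top Su+u^\top B^\top Pf(x)\big]-\eps\,{\rm Ent}(q(u|x)).$$
Under $q$, the control is affine in $x$ plus an independent noise. So $f$ may be replaced by its $L^2(q)$ projection on affine maps,
$$\hat f(x)=\E f+\E[\partial f/\partial x](x-\alpha).$$
The unique optimum is $q(u|x)=\cN(-S^{-1}B^\top P\hat f(x),\eps(\delta S)^{-1})$. Up to a constant, it remains to minimize $\Phi_0+\delta\Phi_1$, where
\begin{align*}
\Phi_0&=\tfrac12|\alpha|_P^2+\tfrac12\tr(P\Sigma)-\tfrac\eps2\log\det\Sigma,\\
\Phi_1&=\E\big[\tfrac12|x|_Q^2+x^\top PF+\tfrac\delta2|F|_P^2-\tfrac12|B^\top P\hat f|^2_{S^{-1}}\big].
\end{align*}

\paragraph{Uniqueness and limit}
Since $|F(x)|\le C|x|$, the function $\Phi_1$ is smooth and $|\Phi_1|\le C(|\alpha|^2+\tr\Sigma)$. For small $\delta$, minimizers therefore exist and lie in a compact convex subset of $\{\Sigma\succ0\}$ that depends on neither $\delta$ nor $P\in\cK$. On this set $\Phi_0$ is strongly convex, and so is $\Phi_0+\delta\Phi_1$ for small $\delta$. The minimizer is thus unique. It is centered because the objective is even in $\alpha$, and it is smooth in the parameters by the implicit function theorem. For \eqref{mech}, these parameters may include $\lambda$.

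Stationarity gives $P_k=\eps\Sigma^{-1}=P+2\delta\nabla_\Sigma\Phi_1$, so $\cR_\delta=2\nabla_\Sigma\Phi_1$ at the minimizer. At $\delta=0$, we have $\Sigma=\eps P^{-1}$ and $\hat f(x)=x$, whence
$$\cR(P)=Q-PBR^{-1}B^\top P+\E[\nabla^2(x^\top PF)].$$
The last term is $A^\top P+PA+\sum_i\E[(Px)_i\nabla^2F_i]$. Stein's identity $\E[(Px)_ig]=\eps\E[\partial_ig]$ then gives \eqref{general}.

\paragraph{Proof of Lemma \ref{bounds}}
The matrix $A$ is bounded uniformly in $P$, and
$$\dot P\preceq Q+A^\top P+PA,\quad \tfrac{d}{dt}P^{-1}\preceq G-AP^{-1}-P^{-1}A^\top.$$
Gronwall's lemma bounds $\tr P$ and $\tr P^{-1}$ on finite intervals, which gives global existence.

Along a given solution, \eqref{flow} is a classical Riccati equation with a bounded coefficient $H(t)$. Hence $|x|^2_{P(t)}$ is the minimum of
$$\int_0^t(|\theta|^2_{Q_\theta}+|u|^2)\,ds+|x(t)|^2_{P(0)}$$
over solutions of $\ddot\theta+\lambda\dot\theta+H(t-s)\theta=u$ starting from $x$. Let $t\ge1$. A cubic path that comes to rest at the origin at $s=1$, and stays there, costs at most $C|x|^2$.

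For the lower bound, put $\varphi(s)=\int_0^se^{-\lambda r}dr$. Every solution satisfies
$$\theta(0)+\varphi(s)\dot\theta(0)=\theta(s)-\int_0^s\varphi(s-r)(u-H\theta)(r)\,dr.$$
The functions $1$ and $\varphi$ are independent in $L^2(0,1)$, so $|x|^2\le C\int_0^1(|\theta|^2+|u|^2)ds$. Neither constant depends on $P(0)$. \BlackBox

\section{Appendix B: Proof of Proposition \ref{newton}}
All estimates below are uniform on a fixed compact set of positive definite matrices. By Lemma \ref{bounds}, each solution stays in such a set.

\paragraph{The attracting manifold}
Let $\bar Q=\diag(I,0)$, $\Lambda=-A-\Pi\bar Q$ and $\Theta=\Pi\bar Q\Pi+\rho^2G$. Equation \eqref{flow} gives
\begin{align}
\dot\Pi&=-A\Pi-\Pi A^\top-\Pi\bar Q\Pi+\rho^2G\label{Pi}\\
&=\Lambda\Pi+\Pi\Lambda^\top+\Theta.\nonumber
\end{align}
Since $\lambda=0$, we have $AJ+JA^\top=A^\top J+JA=0$. Substituting $\Pi J\Pi=\Xi+\rho^2J$ in $\dot\Xi=\dot\Pi J\Pi+\Pi J\dot\Pi$ yields
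$$\dot\Xi=\Lambda\Xi+\Xi\Lambda^\top+\rho^2\Pi(JG-\bar QJ)+\rho^2(GJ-J\bar Q)\Pi.$$
Both parentheses vanish. For $\zeta=\tr(\Pi^{-1}\Xi\Pi^{-1}\Xi^\top)$, the terms in $\Lambda$ then cancel on differentiation, leaving
\begin{equation}
\dot\zeta=-2\tr(\Pi^{-1}\Theta\Pi^{-1}\Xi\Pi^{-1}\Xi^\top)\le-c|\Xi|^2.\label{zeta}
\end{equation}
We used $\Theta\succ0$, which holds because
$$y^\top\Theta y=|Dy_1-Yy_2|^2+\rho^2|y_2|^2.$$
As $\zeta$ is comparable to $|\Xi|^2$, invariance and exponential decay follow.

\paragraph{The Newton equation}
Let $M=D^{-1}Y$. We have $\Xi_{11}=YD-DY^\top$ and $\Xi_{12}=DZ-Y^2-\rho^2I$, so
\begin{equation}
\begin{aligned}
M&=N+\tfrac12D+\tfrac12D^{-1}\Xi_{11}D^{-1},\\
Z&=MDM+\rho^2D^{-1}+D^{-1}\Xi_{12}.
\end{aligned}\label{coords}
\end{equation}
In particular, $P$ is a smooth function of $(D,N,\Xi)$. The blocks of \eqref{Pi} give
$$\dot D=Y+Y^\top-D^2,\qquad\dot Y=Z-DH-DY.$$
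Therefore
\begin{align*}
\dot M&=D^{-1}(\dot Y-\dot DM)\\
&=-H-M^2+D^{-1}(Z-M^\top DM)\\
&=-H-M^2+\rho^2D^{-2}+O(|\Xi|).
\end{align*}
Put $V=DN+ND$ and $\Gamma=\nabla W(D)$. Using \eqref{gradW}, \eqref{coords} and $(N+\frac12D)^2=N^2+\frac12V+\frac14D^2$, we obtain
\begin{equation}
\dot D=V+O(|\Xi|),\quad\dot N=-N^2-V-\Gamma+O(|\Xi|).\label{approx}
\end{equation}
The derivative of $\mathcal E=\tr(NDN)+W(D)$ is $\tr(\dot NV)+\tr((N^2+\Gamma)\dot D)$. Hence
\begin{equation}
\dot{\mathcal E}=-|V|^2+O\big(|\Xi|(|N|+|\Gamma|)\big).\label{Edot}
\end{equation}
For $\Xi=0$, these are \eqref{BW} and \eqref{energy}, which proves (a).

\paragraph{A strict Lyapunov function}
Define $g\ge0$ by $g^2=|N|^2+|\Gamma|^2+|\Xi|^2$.

\begin{lemma}\label{lyap}
For each compact set of positive definite matrices, there is a real analytic function $\cL$ on $\{P\succ0\}$ such that, on this set,
$$\langle\nabla\cL,\cR\rangle\le-cg^2,\quad|\nabla\cL|\le Cg,\quad cg\le|\cR|\le Cg.$$
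\end{lemma}
\begin{proof}
By \eqref{approx},
$$\tfrac{d}{dt}\tr(\Gamma N)=-|\Gamma|^2+O\big((|N|+|\Xi|)(|N|+|\Gamma|)\big).$$
Take $\cL=\mathcal E+a\tr(\Gamma N)+b\zeta$, with $a>0$ small and then $b$ large. Since $|V|\ge c|N|$, the first bound follows from \eqref{zeta}, \eqref{Edot} and Young's inequality. The function $\cL$ is analytic because a Gaussian average of a function of quadratic growth is analytic in the covariance.

The difference $\cL-W(D)$ is a quadratic form in $(N,\Gamma,\Xi)$ with smooth coefficients, so $|\nabla\cL|\le Cg$. Next, $\dot D$, $\dot N$ and $\dot\Xi$ are $O(g)$, so \eqref{coords} gives $|\cR|\le Cg$. Finally, $cg^2\le|\nabla\cL||\cR|\le Cg|\cR|$ gives the remaining bound.
\end{proof}

Thus $\cR=0$ if and only if $N=\Gamma=\Xi=0$. In that case, \eqref{coords} gives $Y=\frac12D^2$ and $Z=\rho^2D^{-1}+\frac14D^3$, while $\Xi=0$ gives $P=J^\top\Pi J$. Conversely, these values of $Y$ and $Z$ give $\Pi\succ0$ and $N=\Xi=0$. This proves (b).

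\paragraph{Convergence}
Let $P_*$ be a cluster point of a solution. Along the solution, $\cL$ decreases to $\cL_*=\cL(P_*)$. If this value is reached in finite time, the solution is stationary. Otherwise, we use the {\L}ojasiewicz inequality for analytic functions (see \cite{HJ}): for some $\alpha\in(0,\frac12]$, we have $|\cL-\cL_*|^{1-\alpha}\le C|\nabla\cL|$ on a ball around $P_*$. On this ball, Lemma \ref{lyap} gives
$$-\tfrac{d}{dt}(\cL-\cL_*)^\alpha\ge cg\ge c|\dot P|.$$
Once the solution is close enough to $P_*$, the length it can still travel inside the ball is too short for it to leave. It therefore has finite length and converges to $P_*$, which is stationary. \BlackBox

\section{Appendix C: Proof of Propositions \ref{unique} and \ref{discrete}}

\paragraph{Uniqueness}
Write $D=S^2$ with $S\succ0$, which is a diffeomorphism of the positive definite cone. With $\xi\sim\cN(0,I)$ and $U_\kappa=U+\frac\kappa2|\cdot|^2$,
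\begin{align*}
W(S^2)&=\frac{2\rho^2}\eps\E\big[U_\kappa(\sqrt\eps S\xi/\rho)\big]+\tr\chi(S),\\
\chi(s)&=\rho^2s^{-2}+s^6/12-\kappa s^2.
\end{align*}
The first term is convex in $S$. Moreover,
$$\chi''(s)=6\rho^2s^{-4}+\tfrac52s^4-2\kappa\ge2(\sqrt{15}\rho-\kappa),$$
with equality only at $s_0=(12\rho^2/5)^{1/8}$. For $\kappa\le\sqrt{15}\rho$, the function $\chi$ is strictly convex, and hence so is $\tr\chi(S)$. Then $W$ has at most one critical point, which is its minimizer, and Proposition \ref{newton} concludes. For $\kappa<\sqrt{15}\rho$, the convexity is strong and the critical point is nondegenerate.

\paragraph{Sharpness}
Let $n=1$, $\kappa>\sqrt{15}\rho$ and $\sigma_0=\sqrt\eps s_0/\rho$. Take $U$ even with
$$U''(\theta)=-\kappa+ae^{-\theta^2/(2\tau^2)}.$$
Choose $a>0$ so that $\E[U''(\sigma_0\xi)]$ equals
$$h_0:=\rho^2s_0^{-4}-s_0^4/4=\rho/\sqrt{15}.$$
By \eqref{gradW}, $s_0$ is a critical point of $s\mapsto W(s^2)$. The second derivative there is
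$$2\E[\xi^2U''(\sigma_0\xi)]+2\sqrt{15}\rho=2(\sqrt{15}\rho-\kappa)+\frac{2(h_0+\kappa)\tau^2}{\tau^2+\sigma_0^2},$$
which is negative for small $\tau$. Since $W\to\infty$ at $0$ and at $\infty$, there is also a local minimum on each side of $s_0$. For general $n$, take $\sum_iU(\theta_i)$ and diagonal $D$. \BlackBox

\paragraph{Boundedness of the recursion}
We turn to Proposition \ref{discrete}. Let $\cR$ be the unperturbed vector field. Enlarge $\cK$ so that it contains a neighborhood of $\{m_1I\preceq P\preceq m_2I\}$. By Lemma \ref{bounds} and its proof, the solutions issued from $\cK$ have a compact convex neighborhood $\cK'\subset\{P\succ0\}$.

By Proposition \ref{limit}, one step is $P\mapsto P+\delta\tilde\cR(P)$, with $\|\tilde\cR-\cR\|_{C^1(\cK')}\le C\eta$. By the discrete Gronwall lemma, the first $\lceil1/\delta\rceil$ iterates from $\cK$ stay within $O(\eta)$ of the flow. For small $\eta$, they remain in $\cK'$ and end in $\cK$. By induction, all iterates lie in $\cK'$.

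\paragraph{Convergence of the recursion}
The zeros $P^i$ of $\cR$ are isolated and lie in a compact set, so there are finitely many. Near each of them, \eqref{coords}, the invertibility of $\nabla^2W$ and Lemma \ref{lyap} give
$$|P-P^i|\le Cg\le C|\cR(P)|.$$
Hence the Jacobian of $\cR$ at $P^i$ is invertible, and $\tilde\cR$ has a zero $\tilde P^i=P^i+O(\eta)$.

Take smooth cutoffs $\varphi_i$ with disjoint supports, equal to $1$ near $P^i$, and put
$$\psi(P)=P-\sum_i\varphi_i(P)(\tilde P^i-P^i).$$
The map $\tilde\cR-\cR\circ\psi$ is $O(\eta)$ in $C^1$ and vanishes at each $\tilde P^i$. Also, $|\cR(\psi(P))|\ge c\min_i|P-\tilde P^i|$ on $\cK'$. Therefore
$$|\tilde\cR-\cR\circ\psi|\le C\eta|\cR\circ\psi|.$$
One step thus moves $y=\psi(P)$ by $\delta\cR(y)+O(\delta\eta|\cR(y)|)$. Take $\cL$ from Lemma \ref{lyap} on a compact convex neighborhood of $\cK'$. By Taylor's formula and $\delta\le\eta$, the change in $\cL(y)$ is at most $-\delta(c-C\eta)|\cR(y)|^2$.

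For small $\eta$, summing over the steps shows that $\cR(y)\to0$. The iterates approach the finite set $\{\tilde P^i\}$ with increments tending to zero, so they converge. \BlackBox

\section{Appendix D: Proof of Proposition \ref{hopf} and Theorem \ref{main}}
We use Hopf's theorem \cite{MM} in the following form. Consider a branch of equilibria of a smooth one-parameter family of vector fields. Suppose that a simple pair of nonreal eigenvalues crosses the imaginary axis with nonzero speed, while no other eigenvalue is on that axis. Then every neighborhood of the crossing parameter contains a parameter with a nonconstant periodic solution.

\paragraph{The stationary solution of the damped pendulum}
Put $\sigma=\eps D/\rho^2$, so that $H=\omega^2e^{-\sigma/2}$. Equation \eqref{Pi} holds for any $\lambda$, and reads
\begin{align*}
\dot D&=2Y-D^2,\qquad\dot Y=Z-HD-(D-\lambda)Y,\\
\dot Z&=\rho^2-Y^2-2HY+2\lambda Z.
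\end{align*}
Let $\mu=D-2\lambda$ and $r=\mu D/2$. We have $\frac{d}{dt}\det\Pi=\rho^2D-\mu\det\Pi$, so a stationary point is positive definite exactly when $\mu>0$. Eliminating $Y=D^2/2$ and $Z$ leaves
\begin{equation}
r^2+2Hr=\rho^2,\qquad\mu>0.\label{eqr}
\end{equation}
A root exists by the intermediate value theorem.

Let $\eps$ range over a compact subinterval of $(0,\infty)$, and let $\omega\to\infty$. Any root has $r\le\rho$, so $D$ is bounded and $H\ge c\omega^2$. Then \eqref{eqr} gives $\mu\le C\omega^{-2}$. On this range of $\mu$,
$$\partial_D(2Hr)\ge HD\big(1-\eps\mu/(2\rho^2)\big)\ge c\omega^2.$$
The root is therefore unique. At the root, $\partial_\eps(2Hr)=O(1)$, so $dD/d\eps=O(\omega^{-2})$.

\paragraph{Its spectrum}
Let $\gamma=D-\lambda$. The Jacobian in the variables $(D,Y,Z)$ is
$$\begin{pmatrix}-2D&2&0\\ \frac12H\sigma-H-Y&-\gamma&1\\[2pt] \frac12H\sigma D&-2(H+Y)&2\lambda\end{pmatrix}.$$
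Its characteristic polynomial is
$$(s+\gamma)\big(s^2+2\gamma s+4(H+r)\big)-H\sigma(s+\mu).$$
Write it as $s^3+a_2s^2+a_1s+a_0$. Then $a_2=3\gamma>0$ and $a_0/H\to4\lambda>0$. Moreover,
\begin{align*}
\frac{a_2a_1-a_0}{H}&=\frac{6\gamma^3+8\gamma(H+r)}{H}-\sigma(3\gamma-\mu)\\
&\longrightarrow8\lambda-\frac{6\lambda^2\eps}{\rho^2}=8\lambda\Big(1-\frac\eps{\eps_0}\Big),
\end{align*}
with convergence in $C^1$ as a function of $\eps$.

Thus $a_2a_1-a_0$ has a simple zero near $\eps_0$. At that zero, the polynomial is $(s+a_2)(s^2+a_1)$ with $a_1>0$. In terms of the roots,
$$a_2a_1-a_0=-(s_1+s_2)(s_1+s_3)(s_2+s_3),$$
so the imaginary pair crosses with nonzero speed. This proves (b).

\paragraph{Failure of convergence}
For $\eps>\eps_0$ and large $\omega$, the Routh criterion gives two roots with positive real part and one negative root. By Lemma \ref{bounds}, a convergent solution must tend to the unique positive definite stationary point. It then lies on the stable manifold, which is a curve and has measure zero. Next,
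$$\tfrac{d}{dt}\det P=\rho^2P_{22}-(P_{22}+2\lambda)\det P.$$
Convergence of the gain $(P_{12},P_{22})$ would thus imply that of $\det P$, and hence of $P$.

For the recursion, the boundedness argument of Appendix C applies with any $\lambda$, so the iterates stay in a compact set $\cK'$. For small $\delta$, the update is a local diffeomorphism on $\cK'$ with a single fixed point. This point is hyperbolic, with two multipliers outside the unit circle. Convergent orbits start in the countable union of the preimages of its local stable curve, which has measure zero. This proves (a). \BlackBox

\paragraph{Necessity of $\lambda=0$}
We now prove the last assertion of Theorem \ref{main}. After a rotation, $Q_\theta=\diag(\rho_1^2,\dots,\rho_n^2)$. If $U$ depends only on the first one or two coordinates, block-diagonal solutions decouple, and we may put the other coordinates at their stationary LQR solutions. So it suffices to treat $n=1$ with $\lambda>0$, and $n=2$ with $\lambda=0$ and $\rho_1<\rho_2$.

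In the first case, Proposition \ref{hopf}(b) gives a periodic solution for the pendulum at some temperature $\eps'$. At the prescribed temperature $\eps$, the potential $-\omega^2a^{-2}\cos(a\theta)$ with $a^2=\eps'/\eps$ gives the same equation \eqref{flow}.

\paragraph{A family of potentials for anisotropic costs}
In the second case, let $\nu>0$ be large, and set
$$\nu_1=2\nu,\qquad\nu_2=\nu,\qquad D_j=\rho_j/\nu_j.$$
Take expectations under the Gaussian with covariance $\diag(\eps D_j/\rho_j^2)$. For $T\ge0$, choose $U$ smooth, compactly supported, even in each variable and affine in $T$, such that
\begin{align*}
&\E[\partial_j^2U]=\nu_j^2-D_j^2/4,\qquad j=1,2,\\
&\E[\partial_1^4U]=\E[\partial_2^4U]=-\E[\partial_1^2\partial_2^2U]=T.
\end{align*}
This is possible because the five functionals integrate $U$ against independent Hermite functions that are even in each variable.

Order the state as $(\theta_1,\dot\theta_1,\theta_2,\dot\theta_2)$. By \eqref{gradW} and \eqref{stat}, the flow has a block-diagonal stationary solution that does not depend on $T$. The blocks $\Sigma_j$ of $\Sigma=\eps P^{-1}$ have first column
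$$\Sigma_je_1=\eps\rho_j^{-2}(D_j,-D_j^2/2)^\top.$$

\paragraph{Linearization}
We have $\dot\Sigma=-A\Sigma-\Sigma A^\top-\Sigma Q\Sigma/\eps+\eps G$. Let $X_{ij}$ be the $2\times2$ blocks of a perturbation of $\Sigma$, and put $y_{ij}=e_1^\top X_{ij}e_1$. Then
\begin{align*}
\dot X_{ij}&=\Lambda_iX_{ij}+X_{ij}\Lambda_j^\top+h_{ij}(e_2e_1^\top\Sigma_j+\Sigma_ie_1e_2^\top),\\
\Lambda_j&=\begin{pmatrix}-D_j&-1\\ \nu_j^2+D_j^2/4&0\end{pmatrix},
\end{align*}
where $h_{ij}=\frac12\sum_{k,l}\E[\partial_{ijkl}U]y_{kl}$ is the variation of $H$. By parity,
$$h_{11}=-h_{22}=\tfrac T2(y_{11}-y_{22}),\qquad h_{12}=-Ty_{12}.$$
So the diagonal and off-diagonal blocks decouple.

The eigenvalues of $\Lambda_j$ are $-D_j/2\pm{\rm i}\nu_j$, and
\begin{align*}
e_1^\top e^{\Lambda_jt}e_2&=-\nu_j^{-1}e^{-D_jt/2}\sin\nu_jt,\\
e_1^\top e^{\Lambda_jt}\Sigma_je_1&=\eps(\rho_j\nu_j)^{-1}e^{-D_jt/2}\cos\nu_jt.
\end{align*}
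The impulse response from $h_{ij}$ to $y_{ij}$ is therefore
\begin{equation}
-\frac{\eps e^{-(D_i+D_j)t/2}}{2\rho_i\rho_j\nu_i\nu_j}\sum_\pm(\rho_i\pm\rho_j)\sin\big((\nu_i\pm\nu_j)t\big).\label{impulse}
\end{equation}
Each closed-loop characteristic polynomial is the open-loop one times the determinant of the return difference. We compute the latter from the Laplace transform of \eqref{impulse}.

\paragraph{The diagonal blocks are stable}
Let $p_j(s)=(s+D_j)^2+4\nu_j^2$. The symmetric block $X_{jj}$ has open-loop polynomial $(s+D_j)p_j(s)$. The six closed-loop eigenvalues are $-D_1$, $-D_2$ and the roots of
$$\det\Big[\diag\Big(\frac{\rho_j\nu_j}{\eps}p_j(s)\Big)+T\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\Big]=0.$$
Pairing this matrix with a null vector and its conjugate gives a quadratic equation in $s$ with positive coefficients. Hence ${\rm Re}\,s<0$.

\paragraph{The off-diagonal block loses stability}
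Put $\bar\gamma=(D_1+D_2)/2$, $z=(s+\bar\gamma)/\nu$ and
$$a_+=3(\rho_1+\rho_2),\quad a_-=\rho_2-\rho_1>0,\quad\tau=\frac{\eps T}{4\nu^3\rho_1\rho_2}.$$
By \eqref{impulse}, the four remaining eigenvalues are the zeros of
\begin{align*}
&(z^2+9)(z^2+1)-\tau\big[a_+(z^2+1)-a_-(z^2+9)\big]\\
&\quad=(z^2+9-\tau a_+)(z^2+1+\tau a_-)+\tau^2a_+a_-.
\end{align*}
Write this as $z^4+2b_1z^2+b_0$. The coefficients $b_0,b_1$ are affine in $\tau$ and independent of $\nu$. At $\tau=0$, we have $b_1=5$ and $b_0=9$. At $\tau_*=8/(a_++a_-)$, we have
$$b_1=1+\tau_*a_-,\qquad b_0=b_1^2+\tau_*^2a_+a_-.$$
Both are therefore positive on $[0,\tau_*]$. The function $\phi=\sqrt{b_0}-b_1$ is concave there, with $\phi(0)<0<\phi(\tau_*)$. Where $\phi>0$, the eigenvalues are
$$s=-\bar\gamma\pm\nu\sqrt{\phi/2}\pm{\rm i}\nu\sqrt{(\sqrt{b_0}+b_1)/2}.$$

Since $\bar\gamma=O(1/\nu)$, we may choose $\nu$ so that $2\bar\gamma^2/\nu^2<\phi(\tau_*)$. Then $\phi(\tau_0)=2\bar\gamma^2/\nu^2$ for some $\tau_0\in(0,\tau_*)$, and $\phi'(\tau_0)>0$ by concavity. At $\tau_0$, a simple nonreal pair crosses the imaginary axis with nonzero speed, and the other eight eigenvalues have negative real part. Hopf's theorem gives a nonconstant periodic solution, which completes the proof of Theorem \ref{main}. \BlackBox

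\end{document}
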